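# ADMISSIBILITY OF SHRUNKEN KERNEL ESTIMATORS OF A MULTIVARIATE DENSITY

Claude

*Autonomous unpublished manuscript*

Kernel density estimators are compared with one another by mean integrated squared error, over all square integrable densities and all sample sizes. Cline's criterion for admissibility, a Fourier transform with values in $[0,1]$, is valid for kernels with integral 1 but is not sufficient in general. We give the correct characterization, in terms of the renewal density of the kernel. It shows that a kernel with integral 1 is admissible after multiplication by $1-1/n$, $n\ge2$, exactly when it is admissible for the single sample size $n$. This never happens for kernels of order greater than 2. For bounded, compactly supported, spherically symmetric probability densities with nonnegative transform, it happens for all large $n$ in dimensions 1 and 2. In each higher dimension there is such a density for which it happens for no $n$.

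**Introduction.** Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ on $\mathbb R^d$, with characteristic function $\varphi$. By a *kernel* we mean any real function $\kappa\in L^1\cap L^2$, and we write $\psi(t)=\hat\kappa(t)=\int e^{it\cdot x}\kappa(x)\,dx$. The corresponding estimator and its risk are

$$\hat f_{n,\kappa}(x)=\frac1n\sum_{i=1}^n\kappa(x-X_i),\qquad \operatorname{MISE}(\hat f_{n,\kappa})=E\int(\hat f_{n,\kappa}-f)^2 .$$

Following Cline (1988), we call $\kappa$ *admissible* if no kernel $\kappa_1\ne\kappa$ satisfies

$$\operatorname{MISE}(\hat f_{n,\kappa_1})\le\operatorname{MISE}(\hat f_{n,\kappa})\tag{1}$$

for all $f$ and all $n$. We call it *$n$-admissible* if no kernel $\kappa_1\neq\kappa$ satisfies (1) for all $f$ and the one given $n$. The competitors are always kernel estimators.

Theorem 1 of Cline (1988) states that $\kappa$ is admissible if and only if $0\le\psi\le1$. Its necessity half is the textbook argument against the Epanechnikov kernel [Tsybakov (2009), Section 1.3]. Cline interprets admissible kernels with integral less than 1 as shrinkage estimators and draws a parallel with James–Stein estimation. This suggests a question: if $\kappa$ is admissible and $0<c<1$, is $c\kappa$ admissible?

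The stated criterion would make the answer always yes, but its sufficiency half is incorrect. The proof uses a spanning argument to pass from $\int h|\varphi|^2\ge0$ for all $f$ to $h\ge0$. Only nonnegative combinations preserve the inequality, however, and it holds whenever $h$ is the transform of a nonnegative symmetric kernel. Example 1 below is a counterexample that can be checked by hand.

Theorem 1 gives the correct characterization. Cline's conclusion stands when $\int\kappa=1$. Otherwise, the renewal density $\kappa+\kappa*\kappa+\cdots$ must be a multiple of the density of a difference of two conditionally i.i.d. vectors. Theorem 2 gives the corresponding result for a single sample size. Together they show that each kernel with integral 1 has a threshold $n^*\le\infty$ from which it is $n$-admissible, and that it can be shrunk admissibly if and only if $n^*<\infty$.

Whether $n^*$ is finite depends on the dimension. For kernels that are bounded, compactly supported probability densities with $\psi\ge0$, all of which are admissible, Theorems 3 and 4 give the following.

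- If $d=1$, then $n^*$ is always finite.
- If $d=2$, then $n^*$ is finite for spherically symmetric and product kernels, but not for all kernels.
- If $d\ge3$, then $n^*$ can be infinite even for a smooth, spherically symmetric kernel.

Theorem 3 also covers a class of kernels that take negative values.

The best kernel for a given density or prior goes back to Whittle (1958) and Watson and Leadbetter (1963), and the sufficiency half of Theorem 2 is their calculation. For the general relation between Bayes rules and admissibility among linear estimators, see LaMotte (1982). Our cone $\mathcal C$ is a counterpart, for finite measures, of the completely positive functions of DeCorte, de Oliveira Filho and Vallentin (2022). The change between two and three dimensions recalls the link between admissibility and recurrence found by Brown (1971), although we do not use his theory. Other borrowed tools are credited where they appear.

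**Results.** The spectral radius formula in $L^1$ says that $\|\kappa^{*k}\|_1^{1/k}\to\sup|\psi|$ [Rudin (1962)]. So if $q\ge0$ and $q\sup|\psi|<1$, the series

$$G_q=\sum_{k\ge1}q^{k-1}\kappa^{*k},\qquad\text{with transform}\quad \hat G_q=\frac{\psi}{1-q\psi},$$

converges in $L^1$. If $H$ is the transform of a kernel, then so is $H/(1-q\psi)=H(1+q\hat G_q)$.

By Plancherel's identity,

$$(2\pi)^d\operatorname{MISE}(\hat f_{n,\kappa})=\frac1n\int|\psi|^2(1-|\varphi|^2)+\int|1-\psi|^2|\varphi|^2.\tag{2}$$

Suppose $\psi$ is real and $\kappa_1$ has transform $\psi+\delta$. Replacing $\kappa$ by $\kappa_1$ changes (2) by $D_n(|\varphi|^2)$, where, with $q=1-1/n$,

$$D_n(A)=\int|\delta|^2\Big(\frac1n+qA\Big)+2\int\operatorname{Re}\delta\,\Big(\frac\psi n-(1-q\psi)A\Big).\tag{3}$$

We allow $n=\infty$ in (3). Since $D_n=D_1/n+qD_\infty$, inequality (1) holds for all $n$ if and only if $D_1(|\varphi|^2)\le0$ and $D_\infty(|\varphi|^2)\le0$.

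For a probability measure $P$ with characteristic function $\varphi_P$, let $P^s$ be the law of the difference of two independent draws from $P$. Let $\mathcal C$ be the set of measures $\int P^s\,\pi(dP)$, where $\pi$ is a finite measure on the space of probability measures. Their transforms are the functions $\lambda E|\varphi_P|^2$, with $\lambda\ge0$ and $P$ random. The set $\mathcal C$ is a convex cone. It is closed under convolution, and under countable sums of finite total mass.

LEMMA 1. *A finite measure in the vague closure of $\mathcal C$ belongs to $\mathcal C$.*

PROOF. The vague topology on nonnegative Radon measures is metrizable, so we may consider a sequence $\gamma_j\to\gamma$ with $\gamma_j\in\mathcal C$.

Suppose first that the convergence is weak. We may assume that all the masses are 1, so that $\gamma_j=EP_j^s$. Recenter $P_j$ at a point drawn from $P_j$. This leaves $P_j^s$ unchanged and gives

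$$EP_j=\gamma_j.\tag{4}$$

The mean measures are tight, and hence so are the laws of the $P_j$. Since $P\mapsto P^s$ is weakly continuous, a subsequential limit in law satisfies $\gamma=EP^s$.

In general, put $\Delta_R(x)=\prod_i(1-|x_i|/R)_+$. Partition $\mathbb R^d$ into cubes $Q$ of side $R$ by a uniformly shifted grid. Two points $y,y'$ lie in the same cube with probability $\Delta_R(y-y')$. Hence $\Delta_RP^s$ is the average over shifts of $\sum_QP(Q)^2P(\cdot\mid Q)^s$, and so $\Delta_R\gamma_j\in\mathcal C$. Now $\Delta_R\gamma_j\to\Delta_R\gamma$ weakly as $j\to\infty$, and $\Delta_R\gamma\to\gamma$ weakly as $R\to\infty$. Apply the first case twice. □

LEMMA 2. *Let $1\le n\le\infty$, and suppose $D_n(|\varphi|^2)\le0$ for all $f$. If $A\in L^2$ is the transform of a member of $\mathcal C$ and $A(0)\le1$, then $D_n(A)\le0$. For $n=\infty$ the restriction on $A(0)$ is unnecessary.*

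PROOF. The functional $D_n$ is affine and continuous on $L^2$, and $D_\infty$ is linear. Normal densities with variance tending to infinity give $D_n(0)\le0$. Write $A=\lambda E|\varphi_P|^2$ with $\lambda\le1$. Apply the hypothesis to $f=P*N(0,\sigma^2I)$, average over $P$ and combine with $D_n(0)\le0$. This gives $D_n(Ae^{-\sigma^2|t|^2})\le0$. Let $\sigma\to0$. □

LEMMA 3. *Let $\mathcal S$ be a vaguely compact convex set of symmetric signed measures, bounded in total variation and disjoint from $\mathcal C$. Then there are $c>0$ and a symmetric kernel with integrable transform $H$ such that $\int H\hat\nu\le-c$ for all $\nu\in\mathcal S$, and*

$$\int H|\varphi|^2\ge c\int H^2|\varphi|^2\quad\text{for all }f.\tag{5}$$

PROOF. By Lemma 1, $\mathcal S$ is disjoint from the vague closure of $\mathcal C$. The Hahn–Banach theorem gives a continuous, compactly supported $g$ with $\int g\,d\gamma\ge0$ on $\mathcal C$ and $\sup_{\mathcal S}\int g\,d\nu<0$. We may take $g$ symmetric.

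Put $\omega(t)=e^{-\sigma^2|t|^2}$ and $H=(\hat g+\eta)\omega$. If first $\sigma>0$ and then $\eta>0$ are chosen small, the inverse transform of $H$ is uniformly close to $g$, so $\sup_{\mathcal S}\int H\hat\nu<0$. Since $\omega|\varphi|^2$ is the transform of a member of $\mathcal C$, we have $\int H|\varphi|^2\ge\eta\int\omega|\varphi|^2$. Finally, $H^2$ is at most a multiple of $\omega$. □

We can now characterize the admissible kernels.

THEOREM 1. *A kernel is admissible if and only if $0\le\psi\le\psi(0)\le1$ and either*

(i) *$\psi(0)=1$, or*

(ii) *$\psi(0)<1$ and $G_1=\sum_{k\ge1}\kappa^{*k}$ belongs to $\mathcal C$.*

*If $0\le\psi\le1$ and $\kappa$ is inadmissible, then there are a kernel $\kappa_1$ and $c'>0$ such that*

$$\operatorname{MISE}(\hat f_{n,\kappa_1})\le\operatorname{MISE}(\hat f_{n,\kappa})-c'/n\quad\text{for all }f\text{ and }n.$$

PROOF. *Sufficiency.* Let $\kappa_1$ satisfy (1) for all $f$ and $n$. By Lemma 2,

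$$D_1(0)=\int(|\delta|^2+2\psi\operatorname{Re}\delta)\le0.$$

In case (ii), Lemma 2 also gives $D_\infty(\hat G_1)\le0$. The sum of these two inequalities is $\int|\delta|^2(1+\hat G_1)\le0$, so $\delta=0$.

In case (i), put $h=(1-\psi)^2-|1-\psi-\delta|^2$. This function is bounded, continuous and even, $h(0)\le0$, and $\int h|\varphi|^2\ge0$ for all $f$. Fix $s\ne0$, take $f$ proportional to $(1+\cos s\cdot x)e^{-|x|^2/\sigma^2}$, and let $\sigma\to\infty$. After normalization, $|\varphi|^2$ concentrates at $0,s,-s$ in the proportions $4:1:1$. Hence $2h(0)+h(s)\ge0$, and so $h(s)\ge0$. Therefore $\operatorname{Re}\delta\ge0$, and $D_1(0)\le0$ forces $\delta=0$.

*Necessity of $0\le\psi\le1$.* This is Cline's argument, localized so that the competitor is integrable. Suppose $\psi(s)\notin[0,1]$, and let $z$ be the nearest point of $[0,1]$. Near $\pm s$ we have $|z|<|\psi|$ and $|1-z|<|1-\psi|$. Take a nonzero, smooth, even $b$, compactly supported there, with $0\le b\le1$. By (2), the kernel with transform $(1-b)\psi+bz$ satisfies (1) for all $f$ and $n$.

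*Necessity of the other conditions.* Assume that $0\le\psi\le1$ but that the stated conditions fail. We shall find $c>0$ and the transform $H$ of a symmetric kernel with three properties. First, $1-\psi$ is bounded away from 0 on the support of $H$, and $H/(1-\psi)$ is the transform of a kernel. Second, (5) holds. Third,

$$\int H\,\frac{\psi-|\varphi|^2}{1-\psi}\le-c\quad\text{for all }f.\tag{6}$$

Taking $\delta=\varepsilon H/(1-\psi)$ in (3) then gives, with $C$ independent of $f$,

$$D_\infty(|\varphi|^2)\le(C\varepsilon^2-2c\varepsilon)\int H^2|\varphi|^2,\qquad D_1(|\varphi|^2)\le C\varepsilon^2-2c\varepsilon.$$

For small $\varepsilon$ this proves both inadmissibility and the last assertion.

Suppose first that $\psi$ is not largest at 0. By continuity, $\psi(0)<\psi(s)<1$ for some $s$. Let $b$ be a smooth, even probability density with $\hat b\ge0$, supported in a small ball about 0. Put $b_s(t)=\{b(t-s)+b(t+s)\}/2$. If the ball is small enough, there are $u>v>0$ with $1-\psi\ge u$ on the support of $b$ and $0<1-\psi\le v$ on that of $b_s$. Let

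$$H=(u/v)b-b_s,\qquad \eta=\int H=u/v-1>0.$$

In the quotient $H/(1-\psi)$ we may multiply $\psi$ by a smooth cutoff so that its supremum is less than 1. The quotient is therefore the transform of a kernel. Writing $x=\int b|\varphi|^2=E\hat b(X_1-X_2)$, we have

$$\int b_s|\varphi|^2=E\big[\hat b(X_1-X_2)\cos s\cdot(X_1-X_2)\big]\le x.$$

Hence $\int H|\varphi|^2\ge\eta x$ and $\int H^2|\varphi|^2\le Cx$, which gives (5). The left side of (6) equals

$$\int H\,\frac{1-|\varphi|^2}{1-\psi}-\eta\ \le\ \frac uv\cdot\frac{1-x}u-\frac{1-x}v-\eta=-\eta.$$

In the remaining case, $\psi\le\psi(0)<1$ and $G_1\notin\mathcal C$. Let

$$\mathcal S=\{G_1-\alpha-\alpha*G_1:\ \alpha\in\mathcal C,\ \alpha(\mathbb R^d)\le1\}.$$

The measures $\alpha$ form a vaguely compact convex set by Lemma 1, and convolution with the integrable function $G_1$ is vaguely continuous on it. So $\mathcal S$ is compact, convex and bounded. Its members have transforms $(\psi-\hat\alpha)/(1-\psi)$.

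Suppose some $\gamma\in\mathcal C$ belonged to $\mathcal S$. Then $(1-\psi)(1+\hat\gamma)=1-\hat\alpha$ for some $\alpha$ as above. This gives $\hat\alpha(0)<1$ and

$$\hat G_1=\frac{1+\hat\gamma}{1-\hat\alpha}-1=\hat\gamma+(1+\hat\gamma)\sum_{k\ge1}\hat\alpha^k.$$

Thus $G_1\in\mathcal C$, a contradiction. Lemma 3 therefore applies, and it gives (5) and (6). □

THEOREM 2. *Let $n\ge1$ and $q=1-1/n$. A kernel is $n$-admissible if and only if $0\le\psi\le1$ and $G_q\in\mathcal C$. If $0\le\psi\le1$ and $G_q\notin\mathcal C$, then at this sample size $\kappa$ is strictly improved, for every $f$, by a kernel whose transform agrees with $\psi$ near 0.*

PROOF. Suppose the conditions hold, and put $A=\hat G_q/n$. Then $A(0)\le1$, and the second integral in (3) vanishes. By Lemma 2, a kernel satisfying (1) for all $f$ has $\delta=0$.

An $n$-admissible kernel is admissible, so $0\le\psi\le1$ is necessary. If this holds but $G_q\notin\mathcal C$, apply Lemma 3 to $\mathcal S=\{G_q\}$ and take $\delta=\varepsilon H/(1-q\psi)$. Then

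$$D_n(|\varphi|^2)\le(C\varepsilon^2-2c\varepsilon)\Big(\frac1n+\int H^2|\varphi|^2\Big),$$

which is at most $-c\varepsilon/n$ for small $\varepsilon$. Cutting $\delta$ off smoothly inside a ball of radius $r$ about 0 changes $D_n(|\varphi|^2)$ by $O(r^d)$, uniformly in $f$. This proves the last assertion. □

Let $n^*(\kappa)$ be the least $n$ for which $\kappa$ is $n$-admissible, with $n^*(\kappa)=\infty$ if there is none.

COROLLARY 1. *Suppose $\int\kappa=1$. For $n\ge2$, the kernel $(1-1/n)\kappa$ is admissible if and only if $\kappa$ is $n$-admissible, and this holds if and only if $n\ge n^*(\kappa)$. If $n^*(\kappa)<\infty$, then $c\kappa$ is admissible for $1-1/n^*(\kappa)\le c\le1$. If $n^*(\kappa)=\infty$, then $c\kappa$ is inadmissible for every $c\in(0,1)$.*

PROOF. By Theorem 1, for $0<c<1$ the kernel $c\kappa$ is admissible if and only if $0\le\psi\le1$ and $G_c\in\mathcal C$. For $0\le q<c<1$ and $0\le\psi\le1$,

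$$\hat G_c=\sum_{k\ge1}(c-q)^{k-1}\hat G_q^{\,k}.$$

Hence $G_q\in\mathcal C$ implies $G_c\in\mathcal C$. Now use Theorem 2. □

COROLLARY 2. *If $\int\kappa=1$ and $n^*(\kappa)<\infty$, then for some $c>0$,*

$$0\le\psi(t)\le1-c\min(|t|^2,1)\quad\text{for all }t.\tag{7}$$

*In particular, $n^*(\kappa)=\infty$ whenever $1-\psi(t)=o(|t|^2)$, as it is for kernels of order greater than 2.*

PROOF. For $n=n^*(\kappa)$, the function $A=\psi/\{n-(n-1)\psi\}$ is the characteristic function of a symmetric density. Hence $1-A$ is at least a positive multiple of $\min(|t|^2,1)$. Also $1-A\le n(1-\psi)$. □

We now prove a converse for $d\le2$. Call $\kappa$ *factorable* if $\psi=E|\hat\chi|^2$ for a real random function $\chi$ satisfying $|\chi(x)|\le Ce^{-a|x|}$, where $C$ and $a>0$ are nonrandom. The function $\chi$ may change sign. A product of factorable univariate kernels is factorable.

The next lemma is a variant of the factorizations in Rudin (1970) and Ehm, Gneiting and Richards (2004).

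LEMMA 4. *A bounded, compactly supported, spherically symmetric kernel with $\psi\ge0$ is factorable.*

PROOF. Write $\psi(t)=\Psi(|t|)$, where $\Psi$ is the transform of a univariate marginal of $\kappa$. Both $\psi$ and $\Psi$ are integrable, being nonnegative transforms of bounded integrable functions.

By Boas and Kac (1945), a nonnegative integrable function on $\mathbb R$ with compactly supported inverse transform has the form $|F|^2$, where $F$ is the transform of a compactly supported $L^2$ function. Apply this to $\Psi$, and let $F_e$ and $F_o$ be the even and odd parts of $F$. Since $\Psi$ is even, $\Psi=|F_e|^2+|F_o|^2$. Thus $\psi=\sum_{j=0}^d|H_j|^2$, where

$$H_0(t)=F_e(|t|),\qquad H_j(t)=t_jF_o(|t|)/|t|,\quad 1\le j\le d.$$

Each $H_j$ is square integrable and extends to an entire function of exponential type. By the Paley–Wiener theorem, its inverse transform has compact support.

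To obtain bounded factors, let $W$ be the transform of a smooth, compactly supported function, with $\int|W|^2=1$. Let $h_{j,s}$ have transform $H_j(t)W(t-s)$. These functions are supported in one fixed ball, and by Young's inequality,

$$\psi=\sum_j\int|\hat h_{j,s}|^2\,ds,\qquad\int\|h_{j,s}\|_\infty^2\,ds\le\|W\|_1^2\|H_j\|_2^2<\infty.$$

Averaging the first identity over $\pm t$ replaces each $|\hat h_{j,s}|^2$ by the sum of the corresponding terms for the real and imaginary parts of $h_{j,s}$. Choose one of these real functions at random, with probability proportional to its squared supremum norm, and divide it by that norm. A constant multiple of the result serves as $\chi$. □

We also need the saddlepoint approximation [Daniels (1954)] for a kernel that may change sign.

LEMMA 5. *Suppose $\int\kappa=1$, $|\kappa(x)|\le Ce^{-a|x|}$ for some $a>0$, and (7) holds. There are positive constants $\eta,c_0,C_0,m_0$ such that, for $k\ge m_0$,*

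$$\kappa^{*k}(x)\ge c_0k^{-d/2}e^{-C_0|x|^2/k}\quad\text{if }|x|\le\eta k,\tag{8}$$

$$|\kappa^{*k}(x)|\le C_0e^{-c_0|x|}\quad\text{if }|x|>\eta k.\tag{9}$$

PROOF. The function $\Lambda(y)=\log\int e^{y\cdot x}\kappa(x)\,dx$ is even and analytic near 0, and its Hessian at 0 is positive definite by (7). For small real $y$, let $\psi_y$ be the transform of $e^{y\cdot x-\Lambda(y)}\kappa(x)$. For $k\ge2$, Fourier inversion gives

$$\kappa^{*k}(x)=e^{k\Lambda(y)-y\cdot x}\,I,\qquad I=(2\pi)^{-d}\int e^{-it\cdot x}\psi_y(t)^k\,dt.$$

For small $t$ and $y$,

$$\log\psi_y(t)=it\cdot\nabla\Lambda(y)-\tfrac12\,t^{\mathsf T}\nabla^2\Lambda(y)\,t+O(|t|^3).$$

Moreover, $\psi_y\to\psi$ uniformly and in $L^2$ as $y\to0$. Hence there are $r,r',c>0$ and $\theta<1$ such that, for $|y|\le r'$,

$$|\psi_y(t)|\le e^{-c|t|^2}\ \text{ if }|t|\le r,\qquad|\psi_y(t)|\le\theta\ \text{ if }|t|>r.$$

We may also assume that $\|\psi_y\|_2\le C$ and $0\le\Lambda(y)\le C|y|^2$ for these $y$. In particular, $I$ is bounded.

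If $\eta$ is small and $|x|\le\eta k$, the equation $\nabla\Lambda(y)=x/k$ has a solution with $|y|\le\min(r',C|x|/k)$. With this $y$ the linear term in the integrand cancels. Substituting $t=s/\sqrt k$ and using the bounds above gives

$$k^{d/2}I=\det\{2\pi\nabla^2\Lambda(y)\}^{-1/2}+o(1),$$

uniformly in $x$. Since $k\Lambda(y)-y\cdot x\ge-C|x|^2/k$, this proves (8).

If $|x|>\eta k$, take $y=\rho x/|x|$, where $0<\rho\le r'$ is fixed and $C\rho\le\eta/2$. Then $k\Lambda(y)-y\cdot x\le-\rho|x|/2$, which proves (9). □

THEOREM 3. *Let $d\le2$, and let $\kappa$ be factorable with $\int\kappa=1$. Then $n^*(\kappa)<\infty$ if and only if (7) holds.*

PROOF. Necessity is Corollary 2. Assume (7), and let $a$ be the decay rate of $\chi$. Then $|\kappa(x)|\le Ce^{-a|x|/2}$, so Lemma 5 applies. Put $\tau=\min(a,c_0)/2$.

Write $(1-z)^{-1/2}=\sum_j\beta_jz^j$, so that $1/(2\sqrt{j+1})\le\beta_j\le1$. For an integer $m\ge\max(m_0,\eta^{-2})$ and $1/2\le q<1$, define

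$$w=\sum_{k\ge m}\beta_{k-m}\,q^{k-m}\kappa^{*k}.$$

The series converges uniformly and in $L^1$, and $\hat w=\psi^m(1-q\psi)^{-1/2}$. Hence

$$q^{1-2m}\hat G_q=\hat w^2+\sum_{k=1}^{2m-1}q^{k-2m}\psi^k.\tag{10}$$

We shall show that $w$ is positive, and then produce the finite sum in (10) by random perturbations of $w$ that keep it nonnegative.

*Lower bounds for $w$.* Write $w=w_++w_0$, where $w_+(x)$ collects the terms with $k\ge|x|/\eta$. These terms are positive by (8). The remainder $w_0$ vanishes for $|x|\le\eta m$, and by (9),

$$|w_0(x)|\le C_0\eta^{-1}|x|e^{-c_0|x|}\le C_1e^{-\tau|x|},$$

where $C_1$ does not depend on $m$ or $q$.

Let $L=\max(1/\eta,8C_0/\tau)$, and from now on assume $q\ge e^{-\tau/(8L)}$. For $|x|>\eta m$, the single term $k=\lceil L|x|\rceil$ gives

$$w_+(x)\ge\tfrac14c_0(L|x|+1)^{-(d+1)/2}e^{-\tau|x|/4}.$$

We can therefore fix $m$, independently of $q$, so large that $w_+(x)\ge2e^{-\tau|x|/2}\ge2|w_0(x)|$ for $|x|>\eta m$. Then $w\ge w_+/2$ everywhere, and

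$$w(x)\ge e^{-\tau|x|/2}\quad\text{for }|x|>\eta m.\tag{11}$$

Next, for any $x$ put $N=m+|x|^2$, and note that $N\ge|x|/\eta$. There are at least $N/2$ integers $k$ in $[N,2N]$. By (8), each contributes to $w_+(x)$ at least a fixed multiple of $q^{2N}N^{-(d+1)/2}$. Thus, with $c_1>0$ independent of $q$,

$$w(x)\ge c_1\,q^{2(m+|x|^2)}(1+|x|)^{1-d}\quad\text{for all }x.\tag{12}$$

*The perturbation.* The function $\psi^k$ is the expected squared modulus of the transform of a convolution of $k$ independent copies of $\chi$. Choosing $k$ at random and rescaling, we can write the finite sum in (10) as $E|\hat\xi|^2$, where $|\xi(x)|\le Ke^{-\tau|x|}$ and $K$ does not depend on $q$.

For $z\in\mathbb Z^d$ with $|z|\le R$, put

$$a_z=\frac{(1+|z|)^{1-d}}{S_R},\qquad S_R^2=\sum_{|z|\le R}(1+|z|)^{2-2d}.$$

Then $\sum a_z^2=1$. Because $d\le2$, we have $S_R\to\infty$ as $R\to\infty$. This is the only use of the assumption on $d$. The function $v(x)=K\sum_za_ze^{-\tau|x-z|}$ satisfies

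$$v(x)\le C_2S_R^{-1}(1+|x|)^{1-d},\qquad v(x)\le C(R)e^{-\tau|x|},$$

with $C_2$ independent of $R$. The first bound follows from $1+|x|\le(1+|z|)(1+|x-z|)$.

Choose $R$ so that $C_2/S_R\le c_1/2$. Next choose $R'\ge\eta m$ so that $v(x)\le e^{-\tau|x|/2}$ for $|x|>R'$. Finally take $q=1-1/n$ so close to 1 that $q^{2(m+R'^2)}\ge1/2$. By (11) and (12), $v\le w$ everywhere.

With independent symmetric signs $\varepsilon_z$, independent also of $\xi$, the random function

$$u(x)=w(x)+\sum_z\varepsilon_za_z\,\xi(x-z)$$

satisfies $0\le u\le2w$. The cross terms in $|\hat u|^2$ have mean zero, so

$$E|\hat u|^2=\hat w^2+E|\hat\xi|^2=q^{1-2m}\hat G_q.$$

Thus $G_q\in\mathcal C$, and Theorem 2 applies. □

COROLLARY 3. *Let $\kappa$ be a bounded, compactly supported probability density with $\psi\ge0$. Suppose that $d=1$, or that $d=2$ and $\kappa$ is spherically symmetric or a product of univariate densities. Then $n^*(\kappa)<\infty$.*

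PROOF. Such a kernel is symmetric and satisfies (7). Apply Lemma 4 and Theorem 3. □

Neither restriction in Corollary 3 can be removed. Part (a) below combines transience with the clique bound familiar from Motzkin and Straus (1965). Part (b) uses a nonnegative polynomial that is not a sum of squares, a device that Rudin (1963) applied to a different question about positive definite functions.

THEOREM 4. (a) *For each $d\ge3$ there is an infinitely differentiable, compactly supported, spherically symmetric probability density $\kappa$ with $\psi\ge0$ and $n^*(\kappa)=\infty$.*

(b) *For $d=2$ there is a continuous, compactly supported probability density $\kappa$ with $\psi\ge0$ and $n^*(\kappa)=\infty$.*

PROOF. (a) Let $\Omega$ be the characteristic function of the uniform law on the unit sphere. If $v_0,\dots,v_d$ are the vertices of a randomly rotated regular simplex with unit edges, then

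$$(d+1)\{1+d\,\Omega(t)\}=E\Big|\sum_je^{it\cdot v_j}\Big|^2.$$

The right side is positive, because the sum is continuous in the rotation and has modulus at least $d-1$ when $t$ is orthogonal to a facet. Since $\Omega$ vanishes at infinity, there is $\lambda>d$ with $1+\lambda\Omega\ge0$.

Let $\mu$ be the probability measure with transform $(1+\lambda\Omega)/(1+\lambda)$. Then $\mu\notin\mathcal C$. Indeed, if $\mu=EP^s$, then almost surely any two distinct points in the support of $P$ are at distance 1. So $P$ has at most $d+1$ support points, which gives $\mu\{0\}\ge1/(d+1)$. But $\mu\{0\}=1/(1+\lambda)$.

Let $p$ be a smooth, compactly supported, spherically symmetric probability density with $\hat p\ge0$. For $0<\theta<1/2$, define $\kappa_\theta$ by its transform $\psi=\psi'+\psi''$, where

$$\psi'(t)=\theta\,\hat\mu(t)\,\hat p(\theta t),\qquad\psi''(t)=(1-\theta)\,\hat p(t/\theta).$$

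It is a probability density with the required smoothness, support and symmetry, and $\psi\ge0$. For every $q\in[0,1)$ we have $1-q\psi\ge(1-\theta)\{1-\hat p(t/\theta)\}$. Hence

$$0\le\hat G_q-\frac{\psi'}{1-q\psi'}=\frac{\psi''}{(1-q\psi)(1-q\psi')}\le\frac{2\hat p(t/\theta)}{1-\hat p(t/\theta)}.$$

Because $d\ge3$, the function $\hat p/(1-\hat p)$ is integrable, so the right side has integral $O(\theta^d)$. Also, $\theta^{-1}\psi'/(1-q\psi')$ converges boundedly to $\hat\mu$ as $\theta\to0$, uniformly in $q$.

Testing against smooth, compactly supported functions shows that the nonnegative measures $G_q/\theta$ converge vaguely to $\mu$, however $q$ depends on $\theta$. If $n^*(\kappa_\theta)$ were finite along a sequence $\theta\to0$, then Theorem 2 and Lemma 1 would give $\mu\in\mathcal C$. So $n^*(\kappa_\theta)=\infty$ for all small $\theta$.

(b) The polynomial $M(s)=s_1^4s_2^2+s_1^2s_2^4-3s_1^2s_2^2+1$ is nonnegative but is not a sum of squares of real polynomials [Motzkin (1967)]. Put $r_k=2^{-k}$, $t_k=(\pi k,0)$ and

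$$V(u)=\prod_{i=1}^2\Big(\frac{\sin u_i}{u_i}\Big)^8,\qquad h_k(u)=r_k^6M(u/r_k)V(u).$$

Define

$$\psi(t)=V(2t)+\varepsilon\sum_{k\ge1}r_k\{h_k(t-t_k)+h_k(t+t_k)\}.$$

Then $\psi\ge0$ and $\psi(0)=1$. The polynomials $r_k^6M(u/r_k)$ have bounded coefficients and degree 4 in each variable. So the inverse transforms of the $h_k$ are continuous, uniformly bounded and supported in $[-8,8]^2$. The inverse transform of $V(2t)$ is a continuous, compactly supported density that is positive on $(-16,16)^2$. For small $\varepsilon>0$, therefore, $\psi$ is the transform of a continuous, compactly supported probability density $\kappa$.

At $t=t_k+u$ with $|u|\le1$, the terms of $\psi$ other than $\varepsilon r_kh_k(u)$ sum to $O(|u|^8)$, uniformly in $k$. Fix $n$ and put $A=\psi/\{n-(n-1)\psi\}$. It follows that, for each $s$,

$$r_k^{-7}A(t_k+r_ks)\to\varepsilon M(s)/n\quad\text{as }k\to\infty.\tag{13}$$

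Suppose $\kappa$ were $n$-admissible. Then $A=E|\varphi_P|^2$, and as in (4) we may assume that $EP$ has characteristic function $A$. Since $A$ is smooth, $E\int|x|^8\,dP<\infty$.

Let $T_k(s)$ be the cubic Taylor polynomial of $s\mapsto\varphi_P(t_k+r_ks)$ at 0. For fixed $s$, the remainder has root mean square $O(r_k^4)=o(r_k^{7/2})$. So (13) gives $r_k^{-7}E|T_k(s)|^2\to\varepsilon M(s)/n$.

Each polynomial $r_k^{-7}E|T_k|^2$ is a positive semidefinite quadratic form in the monomials of degree at most 3. Pointwise convergence of polynomials of bounded degree implies that their integrals over the unit square are bounded. Hence the matrices of these forms are bounded. A subsequential limit exhibits $M$ as a sum of squares, which is a contradiction. □

**Examples.**

*Example 1.* This counterexample to Cline's criterion needs none of the theory above. Let $d=1$, and let $J(x)=(1-\cos x)/(\pi x^2)$, whose transform is $T(t)=(1-|t|)_+$. Put

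$$\kappa(x)=2J(x)\cos2x,\qquad\kappa_1=\tfrac12J+\tfrac78\kappa.$$

Then $\psi(t)=T(t-2)+T(t+2)$ lies in $[0,1]$, and $\psi T=0$. Write $\psi_1$ for the transform of $\kappa_1$. Since $\kappa_1\ge\kappa$,

$$D_1(|\varphi|^2)\le\int(\psi_1^2-\psi^2)=-\tfrac7{32}\int T^2<0.$$

Also $(1-\psi)^2-(1-\psi_1)^2\ge(3T-\psi)/4$, and the right side is the transform of the nonnegative function $J(x)(3-2\cos2x)/4$. Hence $D_\infty(|\varphi|^2)\le0$. So $\kappa_1$ is strictly better than $\kappa$ for every $f$ and $n$.

*Example 2.* The univariate normal, triangular, Laplace and logistic densities are densities of differences of two i.i.d. variables. So they and their products have $n^*=1$, and they remain admissible when multiplied by any $c\in[0,1]$.

Cline also lists the univariate kernels with transforms $(1+t^4)^{-1}$ and $(1+t^6)^{-1}$, and those with trapezoidal transforms. They are admissible, but Corollary 2 gives $n^*=\infty$. Each becomes inadmissible when multiplied by any $c\in(0,1)$. By Theorem 2, each is also uniformly improved, at any given sample size, by another kernel of the same order.

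*Example 3.* For $0<\alpha\le1$, consider $\psi(t)=(1+\alpha|t|^2)e^{-|t|^2}$. The kernel has negative tails, so $n^*>1$. It is factorable, using a normal density and its first partial derivatives as factors. If $\alpha<1$, then (7) holds, and Theorem 3 gives $n^*<\infty$ for $d\le2$. At $\alpha=1$ the kernel has order 4, and $n^*=\infty$.

*Example 4.* Every finite threshold occurs in every dimension. Let $A_0(t)=e^{-|t|^2}$, and take

$$\psi=\frac{NA_0}{1+(N-1)A_0}.$$

This is the transform of the Watson–Leadbetter kernel for a normal density and sample size $N$. With $q=1-1/n$,

$$\hat G_q(t)/n=\frac{N}{ne^{|t|^2}+N-n}.$$

For $n=N$ this equals $A_0$, so the kernel is $N$-admissible.

For $n<N$, the restriction to a coordinate axis is analytic and bounded along the whole imaginary axis. A characteristic function analytic at 0 is given by its Fourier integral in a strip extending to the nearest singularities on that axis [Lukacs (1970), Theorem 7.1.1]. If this restriction were a characteristic function, a nondegenerate law would therefore have a bounded moment generating function, which is impossible. Hence $n^*=N$.
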